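# Complete Ranking Data from A$^\star$ Search in Learning for Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The search that solves a training task optimally also yields ranking data, namely pairs of states whose order under the optimal heuristic is known without further search. We determine all the ranking information that follows from the graph explored by A$^\star$, the heuristic values and admissibility. We first characterise the pairs that follow and compute them in polynomial time. We then consider arbitrary linear constraints on the learned scores. If the explored graph is a tree with no known dead end, two pairs per state imply all such constraints. With duplicate states this fails. There are unit-cost searches of size $m$ whose pairs can only be represented by $\Omega(m^2/\log^6 m)$ explicit pairs, and others whose linear constraints require a linear program with $2^{\Omega(m/\log m)}$ inequalities. Nevertheless, whether a given total ranking agrees with a search can be decided in linear time for unit-cost tasks, and by solving mean-payoff games for integer costs. We also show that a published extraction rule can return reversed pairs when the heuristic is admissible but inconsistent.

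## 1 Introduction

Learning to rank states is an effective way of obtaining search guidance for planning [3, 6, 11]. The training data comes from small tasks that are solved optimally, and consists of pairs in which one state is known to be at least as close to the goal as the other. A linear model is then fitted to these pairs with a linear program (LP) or a support vector machine [2, 6]. Since optimal planning is expensive, each search should yield as much data as possible. Hao et al. [10] recently gave rules that compare the states of the optimal plan with states throughout the A$^\star$ search tree, and obtained an order of magnitude more data.

However, it is not known how much these rules leave behind. They always prefer a state on the plan, and they only produce pairs, although an LP can use any linear inequality between scores. In this paper, we ask what the *complete* ranking data of an A$^\star$ search is, and whether it can be handed to such a learner. As in [10], inferences may use the explored graph, the heuristic values and admissibility, but not the description of the task. We answer the question at three levels.

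The first level is that of pairs. A pair follows from the search exactly when it holds in a small family of extreme scenarios, one for each unexpanded state. Three shortest-path computations give all pairs that involve a plan state. Neither the expansion order nor a promise that the heuristic is consistent adds anything.

The second level is that of linear constraints, and contains our main results. When the explored graph is a tree with no known dead end, at most two pairs per state imply every sound linear inequality. Once the search recognises duplicate states, there can be sound inequalities that no set of pairs implies. In the worst case, almost quadratically many explicit pairs are needed to represent the pairs, and an LP of almost exponential size is needed to represent the inequalities. Both lower bounds are unconditional and hold for reversible unit-cost tasks with a consistent heuristic.

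The third level is that of total rankings. Deciding whether one linear inequality is sound is coNP-hard, yet deciding whether an entire ranking agrees with the search is tractable. It takes linear time for unit-cost tasks. For integer costs it amounts to solving mean-payoff games, which were recently shown to be solvable in polynomial time (see [4]).

Section 2 formalises what a search observes. Sections 3, 4 and 5 treat pairs, linear constraints and total rankings in turn. We discuss related work in Section 6 and open questions in Section 7.

## 2 Background

This section fixes our notation and defines what it means for a statement to follow from a search.

### *2.1 Planning and Rankings*

Let $[\![n]\!]=\{1,\dots,n\}$ and $\min\emptyset=\infty$. A planning task is a finite transition system with positive costs, an initial state $s_0$ and a set of goal states. The optimal heuristic $h^*(s)$ is the cost of a cheapest path from $s$ to a goal, and $s$ is a *dead end* if $h^*(s)=\infty$. A heuristic $h$ with values in $[0,\infty]$ is *admissible* if $h\le h^*$. It is *consistent* if $h(v)\le c(v,w)+h(w)$ for each transition $(v,w)$ of cost $c(v,w)$.

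We consider A$^\star$ with an admissible heuristic, node reopening and arbitrary tie-breaking. It selects states by increasing $f=g+h$, stops when it selects a goal, and returns an optimal plan. The learning target is the *search space ranking* of Hao et al. [10], which orders states by their $h^*$ values.

### *2.2 Search Records*

**Definition 2.1** (Record)**.** The *record* $R$ of a successful A$^\star$ run consists of:

- the set $V$ of generated states, with their heuristic values;
- the set $X\subseteq V$ of states expanded at least once, with the order of expansions;
- the set $E$ of all transitions leaving $X$, with their costs;
- the selected goal $\gamma$ and the returned plan.

The *frontier* is $F=V\setminus X$, which contains $\gamma$. The *size* of $R$ is $m=|V|+|E|$.

Transitions to duplicate states belong to $E$, since A$^\star$ generates them anyway. We write $d(u,v)$ for the distance from $u$ to $v$ in $(V,E)$. States on the returned plan are *plan states*, and the others are *off-plan*. The record is a *tree* if no transition enters $s_0$ and exactly one enters each other state.

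**Definition 2.2** (Profile)**.** A *completion* of $R$ is a task, together with an admissible heuristic, on which A$^\star$ has a run with record $R$. A *profile* of $R$ is the restriction to $V$ of the optimal heuristic of a completion.

A statement about $h^*$ follows from the search if it holds for every profile. In the *general setting*, completions may have any positive costs. In the *unit-cost setting*, the record and its completions have unit costs, and all finite heuristic and profile values are integers. Results hold in both settings unless we say otherwise.

## 3 Certified Pairs

We first describe the profiles of a record, and then derive the pairs on which they all agree.

### *3.1 Profiles*

Admissibility at a state $u$ bounds $h^*$ at every frontier state reachable from $u$. For $q\in F$, let

$$\ell(q)=\max\{h(u)-d(u,q)\mid u\in V,\ d(u,q)<\infty\}.$$

**Lemma 3.1.** *For a function $y:V\to[0,\infty]$, with integer finite values in the unit-cost setting, the following are equivalent.*

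1. *$y$ is a profile.*
2. *$y(v)=\min_{q\in F}\,(d(v,q)+x_q)$ for some values with $x_\gamma=0$ and $x_q\in[\ell(q),\infty]$ for all $q\in F$.*
3. *$y(\gamma)=0$, $y\ge h$, and $y(v)=\min_{(v,w)\in E}\,(c(v,w)+y(w))$ for all $v\in X$.*

*If $h$ is consistent on $E$, then every profile arises from a completion with a consistent heuristic.*

*Proof.* (1 ⇒ 3) An expanded state is not a goal, and all its transitions are in $E$. The equations in 3 are therefore Bellman's equations for $h^*$. The inequality is admissibility.

(3 ⇒ 2) Put $x_q=y(q)$. Applying the equations along a path gives $y(v)\le d(v,q)+x_q$ for all $v$ and $q$. If $y(v)$ is finite, follow minimising successors from $v$. The values strictly decrease, so we reach some $q\in F$, and equality holds for this $q$. Finally, $h(u)\le y(u)\le d(u,q)+x_q$ for all $u$ gives $x_q\ge\ell(q)$.

(2 ⇒ 1) Extend $(V,E)$ as follows. If $x_q=0$, make $q$ a goal. If $0<x_q<\infty$, attach to $q$ a new path of cost $x_q$ that ends in a new goal. If $x_q=\infty$, attach nothing. The optimal heuristic of this task equals $y$ on $V$.

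Keep $h$ on $V$ and use $h^*$ on the new states. This heuristic is admissible because $x_q\ge\ell(q)$. It is consistent on the new transitions because $h(q)\le x_q$. Nothing that the run inspected has changed, so the run is still valid. □

The expansion order does not occur in Lemma 3.1, and a promise of consistency excludes no profile. Hence neither carries further information about $h^*$.

Since $R$ has a completion, $\ell(\gamma)=0$. The least and the greatest profile are therefore

$$\underline y(v)=\min_{q\in F}\,(d(v,q)+\ell(q)),\qquad \overline y(v)=d(v,\gamma).$$

They agree on plan states, because the returned plan is optimal in every completion. We call $v$ a *known dead end* if $\underline y(v)=\infty$.

### *3.2 Characterisation*

**Definition 3.2** (Certified Pair)**.** We write $s\sqsubseteq t$ if $y(s)\le y(t)$ for all profiles $y$, and $s\sqsubset t$ if $y(s)<y(t)$ for all profiles $y$. Such pairs are *certified*.

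For $q\in F$, let $y_q(v)=\min\{d(v,\gamma),\,d(v,q)+\ell(q)\}$. In this profile, $q$ is as good as possible and all frontier states other than $q$ and $\gamma$ are dead ends.

**Theorem 3.3.** *We have $s\sqsubseteq t$ if and only if $y_q(s)\le y_q(t)$ for all $q\in F$. The same holds for $\sqsubset$ with strict inequalities. In particular, all certified pairs can be computed in polynomial time.*

*Proof.* The conditions are necessary since each $y_q$ is a profile. Conversely, let $y$ be a profile with frontier values $x$. If $y(t)$ is finite, choose $q$ with $y(t)=d(t,q)+x_q$ and put $\delta=x_q-\ell(q)\ge0$. Then

$$y(s)\le\min\{d(s,\gamma),\,d(s,q)+x_q\}\le y_q(s)+\delta\le y_q(t)+\delta\le y(t).$$

In the strict case, the third inequality is strict. If $y(t)=\infty$, only the strict case needs an argument. There, $y(s)\le y_\gamma(s)<y_\gamma(t)$ shows that $y(s)$ is finite. □

**Corollary 3.4.** *Let $s^*$ be a plan state and $t\in V$. Then $s^*\sqsubseteq t$ if and only if $\overline y(s^*)\le\underline y(t)$, and $t\sqsubseteq s^*$ if and only if $\overline y(t)\le\overline y(s^*)$. The same holds for $\sqsubset$ with strict inequalities. Both bounds are computable in time $O(m\log m)$.*

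*Proof.* All profiles agree at $s^*$, and $\underline y$ and $\overline y$ are the extreme profiles. One forward run of Dijkstra's algorithm, with initial labels $-h(u)$, computes $-\ell$. Two backward runs compute $\underline y$ and $\overline y$. □

Since $\underline y\ge h$, the corollary contains the rule of [10, Prop. 3.3], which compares $h^*(s^*)$ with $h(t)$. Since $\underline y(t)\ge\overline y(s_0)-d(s_0,t)$, it also gives

$$d(s_0,t)\le d(s_0,s^*)\ \Longrightarrow\ s^*\sqsubseteq t, \tag{1}$$

and the strict version of this implication.

The other rule of Hao et al. [10, Prop. 3.4] prefers $s^*$ to an off-plan state $t$ if $t$ was expanded first and $h(s^*)\le h(t)$. The preference is strict if the inequality is. For a consistent heuristic we have $f(t)\le f(s^*)$, so the rule is a special case of (1). The rule is stated for all admissible heuristics, but it fails in that generality.

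**Example 3.5.** Take two unit-cost paths $s_0,a_1,\dots,a_6$ and $s_0,t_1,\dots,t_7$ with goals $a_6$ and $t_7$. Let $h(a_1)=5$, $h(t_4)=1$, and $h=0$ elsewhere. This heuristic is admissible. A$^\star$ expands $t_1,\dots,t_5$ before $a_1$, reopens nothing, and returns the first path. Thus $t_4$ is expanded before $a_2$, and $h(a_2)<h(t_4)$. The rule strictly prefers $a_2$, although $h^*(a_2)=4$ and $h^*(t_4)=3$.

The experiments in [10] use LM-cut, which is not consistent in general. We do not know how often their data is affected. Corollary 3.4 is a sound replacement for the rule.

## 4 Linear Constraints

A learner outputs a *score* $r:V\to\mathbb R$, with lower scores preferred. For a linear model, any linear inequality between scores is a linear constraint on the weights. We now ask whether inequalities other than pairs carry more information. Section 4.1 formalises the question, and Sections 4.2 and 4.3 answer it for trees and for general records.

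### *4.1 Sound Inequalities*

**Definition 4.1.** A score $r$ is *faithful* if there is a profile $y$ such that $r(s)\le r(t)\iff y(s)\le y(t)$ for all $s,t\in V$. A linear inequality is *sound* if every faithful score satisfies it. We denote by $\mathcal K(R)$ the closed convex hull of the faithful scores.

Thus $\mathcal K(R)$ is the set of scores that satisfy all sound non-strict inequalities. It is the strongest closed convex constraint that can be imposed without risk of excluding the true ranking.

A *level set* is a set $\{v\mid y(v)\ge\theta\}$, where $y$ is a profile and $\theta\in(0,\infty]$. No level set contains $\gamma$. We write $\mathbf 1_U$ for the indicator vector of $U$.

**Lemma 4.2.** *$\mathcal K(R)$ consists of the vectors $\alpha\mathbf 1_V+\sum_U\lambda_U\mathbf 1_U$, where $\alpha\in\mathbb R$, $U$ ranges over the level sets, and $\lambda_U\ge0$.*

*Proof.* These vectors form a finitely generated, and hence closed, convex cone. Let $y$ be a profile with distinct values $0=\eta_0<\dots<\eta_k$. The scores that order $V$ as $y$ does are exactly the vectors $\alpha\mathbf 1_V+\sum_{j=1}^k\lambda_j\mathbf 1_{\{y\ge\eta_j\}}$ with all $\lambda_j>0$. So the cone contains $\mathcal K(R)$. Letting coefficients tend to zero shows that $\mathcal K(R)$ contains every $\alpha\mathbf 1_V$, and every $\lambda\mathbf 1_U$ with $\lambda\ge0$. By convexity, it contains the cone. □

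### *4.2 Trees*

Trees arise when no duplicate is generated, or when A$^\star$ runs without duplicate detection and its nodes are treated as distinct states. Consider the following certified pairs.

- **(P1)** $s^*_i\sqsubseteq s^*_{i-1}$ for consecutive plan states.
- **(P2)** $s^*\sqsubseteq t$ for each off-plan state $t$, where $s^*$ is the earliest plan state with $\overline y(s^*)\le\underline y(t)$.
- **(P3)** $w\sqsubseteq v$ for each off-plan state $v$ whose only successor is $w$.

There are at most $2|V|$ of them, and they can be listed in time $O(m\log m)$.

**Theorem 4.3.** *Let $R$ be a tree with no known dead end. Then $\mathcal K(R)$ is exactly the set of scores with $r(s)\le r(t)$ for all pairs $s\sqsubseteq t$ in (P1)–(P3).*

*Proof.* The pairs are certified, so every score in $\mathcal K(R)$ satisfies them. Conversely, a score that satisfies them is a constant plus a positive combination of the indicators of its upper sets $U=\{r\ge\mu\}$ with $U\ne V$. If such a set contains the left state of a listed pair, it contains the right state. By Lemma 4.2, it suffices to write $U$ as a disjoint union of level sets.

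Let $\theta$ be the least value of $\overline y$ on the plan states in $U$, with $\theta=\infty$ if there are none. We have $\theta>0$, since $\gamma\in U$ would give $U=V$. Put $U_0=\{v\mid\underline y(v)\ge\theta\}$. By (P1), $U$ and $U_0$ contain the same plan states. By (P2) and the finiteness of $\underline y$, we have $U_0\subseteq U$.

Partition the off-plan states into *chains*. These are the maximal paths $v_1,\dots,v_k$ in which $v_1,\dots,v_{k-1}$ each have a single successor. By (P3), $U$ meets each chain in a prefix $v_1,\dots,v_j$. We only consider chains with $j\ge1$.

To *raise* a chain to level $\tau$ in a profile $y$, replace $x_q$ by $\max\{x_q,\ \tau-d(v_j,q)\}$ for every frontier state $q$ reachable from $v_j$. The goal $\gamma$ is not among these states, so Lemma 3.1 gives a profile $y'\ge y$. Since $R$ is a tree, it has the following properties.

- (a) $y'(v_i)\ge\tau$ for all $i\le j$.
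- (b) A proper descendant $w$ of $v_j$ has $y'(w)=\max\{y(w),\ \tau-d(v_j,w)\}$. Hence $y'(w)\ge\tau$ if and only if $y(w)\ge\tau$.
- (c) A proper ancestor $u$ of $v_1$ has $y'(u)=\min\{\beta_u,\ d(u,v_1)+y'(v_1)\}$, and likewise for $y$. Here $\beta_u$ is the minimum of $d(u,q)+x_q$ over the frontier states not reachable from $v_1$, and is unchanged.
- (d) All other states keep their values.

First consider the chains with $v_1\in U_0$. Starting from $\underline y$, raise them to level $\theta$ one after another. In each step, $v_1$ has value at least $\theta$ both before and after. By (c), no proper ancestor of $v_1$ enters the level set at $\theta$. So the step adds the prefix $v_1,\dots,v_j$ and nothing else. We obtain a level set $U_1$ that consists of $U_0$ and the prefixes of these chains.

Now consider a chain with $v_1\notin U_0$. It is disjoint from $U_0$, because $\underline y$ decreases along it. Starting again from $\underline y$, raise this chain alone to an integer level $\tau$ that exceeds every finite value $d(v,q)+\ell(q)$. The parent of $v_1$ is a plan state or has a second successor. As there is no known dead end, it reaches a frontier state with finite $\ell$ that is not reachable from $v_1$. Hence $\beta_u<\tau$ for all proper ancestors $u$ of $v_1$. Since also $\underline y<\tau$ everywhere, the level set at $\tau$ is exactly $\{v_1,\dots,v_j\}$.

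The set $U$ is the disjoint union of $U_1$ and these remaining prefixes. □

### *4.3 Records with Duplicates*

Both of our lower bounds use the following construction. Let $\mathcal A$ be a list of subsets of $[\![k]\!]$. Take states $s_0$, $p$ and $\gamma$, a state $v_A$ for each entry $A$, and a state $q_i$ for each $i$ that occurs in an entry. Join the following states by unit-cost transitions in both directions:

$$s_0-p-\gamma,\qquad s_0-v_A,\qquad v_A-q_i\quad(i\in A).$$

Let $h(q_i)=1$ and $h=0$ elsewhere, which is consistent. A$^\star$ expands $s_0$, then $p$ and all $v_A$, and selects $\gamma$ with $f=2$. The states $q_i$ have $f=3$ and stay on the frontier. We call this record $R(\mathcal A)$.

By Lemma 3.1, its profiles have $y(p)=1$, $y(s_0)=2$, arbitrary values $y(q_i)=x_i\ge1$, and

$$y(v_A)=1+\min\big(\{2\}\cup\{x_i\mid i\in A\}\big). \tag{2}$$

**Lemma 4.4.** *For $Z\subseteq[\![k]\!]$, let $U_Z=\{v_A\mid A\subseteq Z\}$.*

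1. *Every level set either contains no state $v_A$, or meets these states in some $U_Z$.*
2. *Every $U_Z$ is a level set of a completion that is reversible, has unit costs and no dead ends, and has a consistent heuristic.*
3. *$v_B\sqsubseteq v_A$ if and only if $A\subseteq B$.*

*Proof.* (1) By (2), no $v_A$ has value at least $\theta$ if $\theta>3$. If $\theta\le3$, take $Z=\{i\mid x_i\ge\theta-1\}$.

(2) Let $x_i=2$ for $i\in Z$, and $x_i=1$ otherwise. Attach to $q_i$ a two-way path of length $x_i$ to a new goal, with $h=0$ on the new states. Going back from $q_i$ through some $v_A$ costs at least 3, so $h^*(q_i)=x_i$. The states of $V$ with value at least 3 are those in $U_Z$.

(3) If $A\subseteq B$, use (2). Otherwise, the level set $U_B$ contains $v_B$ but not $v_A$. □

The results below use only this lemma. They therefore remain true if the learner is promised all the properties listed in its second part.

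**Example 4.5.** Let $\mathcal A=(\emptyset,\{1\},\{2\},\{1,2\})$. In every profile, $v_{\{1,2\}}$ ties with the better of $v_{\{1\}}$ and $v_{\{2\}}$, and $v_\emptyset$ is no better than either. Hence

$$r(v_{\{1\}})+r(v_{\{2\}})\le r(v_{\{1,2\}})+r(v_\emptyset)$$

is sound. The indicator of $U_{\{1\}}\cup U_{\{2\}}$ violates it. Yet this indicator satisfies $r(s)\le r(t)$ for all $s\sqsubseteq t$, since it comes from a union of level sets. So the inequality is not implied by the certified pairs.

Hao et al. [10] keep the number of explicit pairs linear by omitting those implied by transitivity. This is impossible for the complete data, even with dummy states. We say that a directed graph whose vertex set contains $V$ *represents* $\sqsubseteq$ if, for $s,t\in V$, it has a path from $s$ to $t$ exactly when $s\sqsubseteq t$.

**Theorem 4.6.** *There are unit-cost records of arbitrarily large size $m$, with consistent heuristics, for which every graph representing $\sqsubseteq$ has $\Omega(m^2/\log^6m)$ arcs.*

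*Proof.* Let $n\ge4$, $N=2^n$ and $k=4n^2$. Choose sets $A_1,\dots,A_N,D_1,\dots,D_N\subseteq[\![k]\!]$ by including each element independently with probability $1/n$. Call $(i,j)$ *good* if $A_i\cap D_j=\emptyset$. This has probability

$$(1-n^{-2})^{4n^2}\ge(3/4)^{16}>1/100.$$

A *block* is a set $I\times J$ of good pairs with $|I|=|J|=n$. The union of $n$ of our sets contains a given element with probability at least $1-1/e$. So fixed $I$ and $J$ form a block with probability at most $(1-(1-1/e)^2)^k\le0.61^{4n^2}$. There are at most $N^{2n}=4^{n^2}$ choices of $I$ and $J$. Hence a block exists with probability at most $0.56^{n^2}<1/200$. It follows that some outcome has no block and at least $N^2/200$ good pairs.

Fix this outcome. Let $B_j=[\![k]\!]\setminus D_j$, and let $\mathcal A$ list all $A_i$ and $B_j$. The size of $R(\mathcal A)$ satisfies $N\le m=O(Nn^2)$. By Lemma 4.4, $v_{B_j}\sqsubseteq v_{A_i}$ exactly when $(i,j)$ is good.

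Take a graph representing $\sqsubseteq$. Add a new source with an arc to each $v_{B_j}$, and a new sink with an arc from each $v_{A_i}$, so that there are $N$ sources and $N$ sinks. As there is no block, no vertex is reached from $n$ of the sources and also reaches $n$ of the sinks.

For each good pair, choose a path from its source to its sink. Charge the pair to the last arc $(w,w')$ on the path whose tail is reached from fewer than $n$ sources. Such an arc exists, since the first arc qualifies. Either $w'$ is the sink, or it is reached from at least $n$ sources. In both cases it reaches fewer than $n$ sinks. So each arc is charged fewer than $n^2$ times, and the original graph has at least $N^2/(200n^2)-2N=\Omega(m^2/\log^6m)$ arcs. □

We next turn to all sound inequalities. An *LP formulation* of a set is a system of linear equations and inequalities, possibly with auxiliary variables, whose solutions project onto that set. The *independent set polytope* of a graph is the convex hull of the indicator vectors of its independent sets. Göös, Jain and Watson [7, Theorem 1 and the remark after it] give a family of bounded-degree graphs on $k$ vertices for which every LP formulation of this polytope has $2^{\Omega(k/\log k)}$ inequalities.

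**Theorem 4.7.** *There are unit-cost records of arbitrarily large size $m$, with consistent heuristics, for which every LP formulation of $\mathcal K(R)$ has $2^{\Omega(m/\log m)}$ inequalities. Moreover, deciding whether a given linear inequality is sound for a given record is coNP-hard.*

*Proof.* Let $G$ be a graph on $[\![k]\!]$ with edge set $E_G$. Let $\mathcal A$ list $\emptyset$, all singletons and all edges, and let $R=R(\mathcal A)$. Consider the scores in $\mathcal K(R)$ with

$$r(\gamma)=0,\qquad r(v_\emptyset)=1,\qquad r(v_e)=0\quad(e\in E_G). \tag{3}$$

Write such a score as in Lemma 4.2. The first equation gives $\alpha=0$. By Lemma 4.4, a level set without $v_\emptyset$ contains no $v_A$. By the second equation, the level sets with $v_\emptyset$ have total weight 1. By the remaining equations, each of them with positive weight meets the states $v_A$ in some $U_Z$ with $Z$ independent. Hence $(r(v_{\{1\}}),\dots,r(v_{\{k\}}))$ lies in the independent set polytope of $G$.

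Conversely, for each independent set $Z$, the score $\mathbf 1_{U_Z}$ lies in $\mathcal K(R)$, satisfies (3) and projects to the indicator of $Z$. So adding the equations (3) turns any LP formulation of $\mathcal K(R)$ into one of the polytope, with no further inequalities. For the graphs of [7] we have $m=\Theta(k)$, which proves the first claim.

For the second claim, take any graph $G$ and an integer $\kappa\ge0$, and consider

$$\sum_{i\in[\![k]\!]} r(v_{\{i\}})-\sum_{e\in E_G}r(v_e)\le\kappa\,r(v_\emptyset)+(k-|E_G|-\kappa)\,r(\gamma).$$

Constant scores satisfy this with equality. By Lemmas 4.2 and 4.4, it is sound if and only if $|Z|-e(Z)\le\kappa$ for all $Z$, where $e(Z)$ counts the edges inside $Z$. Deleting one endpoint of each such edge shows that the maximum of $|Z|-e(Z)$ is the independence number of $G$. So the inequality is sound exactly when $G$ has no independent set of size $\kappa+1$. □

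Margins do not avoid the size bound. If faithful scores must separate distinct values by at least 1, their closed convex hull has recession cone $\mathcal K(R)$. Setting the constant terms of an LP formulation to zero gives a formulation of this cone.

Our lower bounds concern constraints stated in terms of scores. A particular low-dimensional feature map may admit a smaller description.

## 5 Testing Total Rankings

Membership in $\mathcal K(R)$ does not make a score faithful.

**Example 5.1.** Take the unit-cost tree with transitions $s_0\to p\to\gamma$, $s_0\to v$, $v\to q_1$ and $v\to q_2$. Let $h(q_1)=h(q_2)=2$ and $h=0$ elsewhere. Give $\gamma,p,s_0,v,q_1,q_2$ the scores $0,1,2,3,4,4$. By Theorem 4.3, this score lies in $\mathcal K(R)$. However, it ranks $v$ strictly ahead of both its successors, which no profile does. Thus no sound convex constraint excludes this local minimum.

We now show that faithfulness itself can be tested efficiently. The input is a record and a ranking of $V$, given as a list $V_0,\dots,V_k$ of classes of tied states from best to worst. A profile that induces this ranking is either finite everywhere or infinite exactly on $V_k$, and we try both cases. Let $\rho(v)$ be the index of the class of $v$, replaced by $\infty$ on $V_k$ in the second case.

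### *5.1 Unit Costs*

For unit costs, the class indices must themselves satisfy Bellman's equation. Let $j_0$ be the least $j\ge1$ such that no expanded state has $\rho(v)=j$.

**Theorem 5.2.** *In the unit-cost setting, the ranking is induced by a profile if and only if one of the two choices of $\rho$ satisfies:*

1. *$\rho(\gamma)=0$;*
2. *$\rho(v)=1+\min_{(v,w)\in E}\rho(w)$ for all $v\in X$;*
3. *$h(v)\le\rho(v)$ whenever $\rho(v)<j_0$ or $h(v)=\infty$.*

*These conditions can be checked in time $O(m)$.*

*Proof.* Let a profile $y$ induce the ranking. Condition 1 holds since $y(\gamma)=0$. An expanded state of finite value has a best successor whose value is smaller by exactly 1. As values are integers, this successor lies in the immediately preceding class. An expanded state of infinite value has only successors of infinite value. This proves condition 2. By induction, $y=\rho$ on the classes below $j_0$, and condition 3 follows from $y\ge h$.

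Conversely, let $M$ be the largest finite heuristic value. Put $y(v)=\rho(v)$ if $\rho(v)<j_0$, and $y(v)=\rho(v)+M$ otherwise. Then $y$ induces the ranking, $y(\gamma)=0$ and $y\ge h$. No expanded state has $\rho(v)=j_0$, so each expanded state of finite value receives the same shift as its best successor. Hence $y$ satisfies Bellman's equations and is a profile by Lemma 3.1. □

### *5.2 General Costs*

A *min-system* is a finite set of constraints $z_a\ge\min_i\,(z_{a_i}+c_i)$ over real variables, with integer constants. Keeping one term in each constraint leaves a system of difference constraints, which we view as arcs from $a_i$ to $a$ of weight $c_i$. The min-system is solvable exactly when some such choice leaves no cycle of positive weight. In that case, longest paths give a solution in $[0,nW]$, where $n$ is the number of variables and $W\ge1$ bounds all $|c_i|$.

Min-systems are a standard form of mean-payoff games [1, 17]. From a variable, the maximiser moves with reward 0, either to the same variable or to a constraint with that variable on its left. From a constraint, the minimiser chooses a term and moves to $z_{a_i}$ with reward $c_i$. By positional determinacy, the system is solvable if and only if every vertex has value at most 0. Conversely, this question for an arbitrary game is a min-system with one term per edge.

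All values of a game with integer rewards can be computed in polynomial time. This recent result is due to OpenAI, and Comin [4, Theorem 1] gives a proof with explicit bounds. We use it only in the first part of the next theorem.

**Theorem 5.3.** *Consider the general setting, for records whose costs and finite heuristic values are integers.*

1. *Deciding whether a ranking is induced by a profile reduces to at most two min-systems with $O(m)$ terms. It therefore takes polynomial time.*
2. *Solvability of a min-system with $L$ terms reduces to this question for a tree of size $O(L)$, with a consistent heuristic and costs polynomial in $L$ and $W$.*

*Proof.* (1) Discard a choice of $\rho$ unless all of the following hold:

- $\rho(\gamma)=0$;
- every state with $h=\infty$ has $\rho=\infty$;
- each expanded state has $\rho=\infty$ exactly when all its successors do.

By Lemma 3.1, it remains to find finite class values $\eta_0<\eta_1<\cdots$ such that

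$$\eta_{\rho(v)}\ge\eta_0+h(v),\qquad \eta_{\rho(v)}\ge\min_w\big(\eta_{\rho(w)}+c(v,w)\big),\qquad \eta_{\rho(w)}\ge\eta_{\rho(v)}-c(v,w).$$

Here $v$ ranges over the states with finite $\rho$. The last two constraints apply when $v\in X$, with $w$ ranging over its successors with finite $\rho$. The system is invariant under translation, so $\eta_0=0$ need not be imposed.

Suppose it has a solution, and keep a minimising term in each constraint. Every cycle then has weight at most 0. A cycle that uses a strict inequality has negative integer weight, hence weight at most $-1$. Simple cycles have at most $|V|$ arcs. So the system stays solvable when $\eta_j>\eta_{j-1}$ is replaced by $\eta_j\ge\eta_{j-1}+1/|V|$. Scaling by $|V|$ gives a min-system.

(2) Let the variables be $z_1,\dots,z_n$, each occurring in some constraint, and put $\Delta=(n+2)W+3$. Let $T_j$ be the list of terms of the $j$th constraint. Obtain $T'_j$ by adding its left side as a term with constant 0. The constraint holds exactly when $\min T_j=\min T'_j$.

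Build a tree with unit-cost transitions $s_0\to p\to\gamma$, $s_0\to u_j$ and $s_0\to u'_j$. For each term $z_a+c$ in $T_j$, give $u_j$ a new leaf, reached at cost $(n+j-a)\Delta+c>0$. Do the same for $u'_j$ and $T'_j$. Let $Q_a$ be the set of all leaves created for $z_a$. Put $h=2$ on these leaves and $h=0$ elsewhere. A$^\star$ expands $s_0$, $p$ and all $u_j,u'_j$, and then selects $\gamma$. Consider the ranking with classes

$$\{\gamma\},\ \{p\},\ \{s_0\},\ Q_1,\dots,Q_n,\ \{u_1,u'_1\},\ \{u_2,u'_2\},\ \dots$$

A profile $y$ inducing it is constant and finite on each $Q_a$. Write this value as $a\Delta+z_a$. Then

$$y(u_j)=(n+j)\Delta+\min T_j,\qquad y(u'_j)=(n+j)\Delta+\min T'_j,$$

so the ties between $u_j$ and $u'_j$ show that $z$ solves the system.

Conversely, take a solution in $[0,nW]$ and give the leaves in $Q_a$ the value $a\Delta+z_a\ge2$. This defines a profile in which each $u_j$ ties with $u'_j$. The $i$th class after $\{s_0\}$ has its value in $[i\Delta-W,\ i\Delta+(n+1)W]$. These intervals are disjoint and lie above $y(s_0)=2$, so the profile induces the ranking. □

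Thus a near-linear test for general costs, even on trees, would decide in near-linear time whether all values of a mean-payoff game are at most 0.

## 6 Related Work

With respect to ranking data, Garrett et al. [6] compare states along a plan, while Chrestien et al. [3] and Hao et al. [11] also use the successors of these states. The closest work to ours is Hao et al. [10], who introduce the search space ranking and extract pairs from the whole search tree. These works give rules for producing pairs. To our knowledge, the set of all implied pairs, the implied linear constraints and the test for total rankings have not been studied.

The numerical bounds in Corollary 3.4 combine known ideas. The function $\ell$ is the pathmax propagation of Mérő [16], and the bound behind (1) is the update of Adaptive A$^\star$ [14]. Backing up frontier values with Dijkstra's algorithm is used in LSS-LRTA$^\star$ [15], and by Hadar et al. [9] to label training data. Attaching a goal behind an unexpanded state is the adversary argument of Dechter and Pearl [5].

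Regarding other forms of inference, Ståhlberg et al. [18] train value functions with a non-convex loss based on Bellman's equation. Dominance analysis [19] compares states using the task description, and can therefore certify pairs that a record cannot. Keeping the comparisons shared by all models compatible with the data is known as the necessary preference relation in robust ordinal regression [8].

Our lower bounds borrow tools from complexity theory. The charging argument in Theorem 4.6 is the classical bound of Nechiporuk, Mehlhorn and Pippenger for rectifier networks (see [12]). Disjointness graphs without large complete bipartite subgraphs are also known in that area [13]. The exponential bound for independent set polytopes is that of [7]. Our contribution is to show that these objects occur in the ranking data of A$^\star$, and that pairs suffice on trees without known dead ends.

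## 7 Conclusion and Future Work

We determined the ranking information contained in the record of an A$^\star$ search. The certified pairs have an exact characterisation, and those involving the plan cost three shortest-path computations. On trees without known dead ends, a linear number of pairs captures all sound linear inequalities. With duplicates, no LP of polynomial size captures them in the worst case, although an individual ranking can still be tested in polynomial time.

Our results are theoretical, and the lower bounds use constructed tasks. It remains to measure whether the additional pairs, or inequalities such as that of Example 4.5, improve planner coverage on benchmark domains.

Two mathematical questions also remain open. One is to identify further classes of records for which $\mathcal K(R)$ has a small LP formulation. The other is how much more can be certified when the learner knows structural properties of the task, such as commuting actions.
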